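\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\sm}{\mathfrak{s}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title[Consistency of ABC Empirical Likelihood]{On a Short Proof of the Consistency of the ABC Empirical Likelihood Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ABCel posterior of Chaudhuri, Ghosh and Pham replaces an intractable likelihood by an empirical likelihood computed from simulated summary statistics. Their main theorem states that this posterior is consistent. In this article we derive the theorem from one deterministic observation: the support of the empirical likelihood lies between two acceptance regions of rejection type. The outer region gives concentration and the inner one gives a positive normalising constant. The proof takes about half a page, and it needs feasibility at only one parameter value at a time. The convergence is obtained under fewer assumptions than before. For the existence of the posterior, we make explicit the conditions which the original argument leaves unstated, and show by examples that the claim is false if they are omitted. A brief derivation of the information projection formula behind the method is also included.
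\end{abstract}

\maketitle

\section{Introduction}

A Bayesian procedure is expected to find the true parameter when data are abundant. If the likelihood is replaced by a surrogate, this property has to be established afresh. Such surrogates are the basis of Approximate Bayesian Computation (ABC), where one can simulate from the model but cannot evaluate its density. Rejection ABC retains the parameter values whose simulated summaries fall within a tolerance of the observed ones; its large sample behaviour is described by \citet{FMRR}. Other methods use a Gaussian working likelihood \citep{Wood}, or an empirical likelihood \citep{Owen} with known estimating equations \citep{MPR}. The ABCel method of \citet{CGP}, hereafter CGP, uses an empirical likelihood whose constraints involve only the observed and the simulated summaries.

In this article we give a short proof of the main result of CGP, the consistency of the ABCel posterior. This is Theorem 4 in the arXiv version of their paper, to which all our references are made. Their text also calls it Theorem 1, which is the number of a separate result on information projections. We prove both.

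The closest earlier work is the proof of CGP itself, with its precursors in \citet{CGNP18,CGNP20}. It rests on two probabilistic lemmas. The first asserts that a random convex hull contains the unit ball, and deduces that the constraints are feasible simultaneously over a shrinking neighbourhood of the true value. The second shows by contradiction that they are infeasible far from the true value. \citet{GC} prove consistency for the ordinary Bayesian empirical likelihood, which is a different posterior. Sharp results on the convex bodies contained in a random hull are due to \citet{HLO}; we shall not need them. Our argument has the following steps.

\subsection{Two acceptance regions}
Let $d_n(\theta)$ be the distance from the observed summary to the mean summary at $\theta$, and let $l_n(\theta)$ be the empirical likelihood. For every realisation of the data and the simulations,
\[
\{d_n<D_n\}\subseteq\{l_n>0\}\subseteq\{d_n\le M_n\},
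\]
where $D_n$ and $M_n$ are explicit extremes of the errors (Lemma \ref{lem:sand}). The outer region shrinks to the true value. This half is the idea of the second lemma of CGP, in direct form. For the inner region we keep their use of orthants, but write down positive weights by minimising a sum of exponentials. That device is standard for theorems of the alternative; see \citet[Section 2.2]{BL}.

\subsection{One parameter value at a time}
If the normalising constant vanishes, then $l_n$ vanishes almost everywhere. Hence the probability of this event is at most the average of $P\{l_n(\theta)=0\}$ over any set of positive prior mass. This removes the need for simultaneous feasibility. The only probability left to compute is that of $m$ independent draws missing a fixed set.

\subsection{Scope of the result}
We prove the convergence under two of the three assumptions of CGP, in every case where the posterior is defined with probability tending to one. CGP also assert that their three assumptions make it so defined. Taken with nothing else, this assertion is false (Section \ref{sec:ex}), through a form of the empty set problem of \citet{GJ}. We prove it with two conditions which their proof uses without statement, and with their identically distributed errors understood to have one law. The law may also vary with the sample size and the parameter, provided that it does not degenerate. An example shows that it cannot vary arbitrarily.

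\section{The ABC Empirical Likelihood Posterior}

\subsection{Setup}
Let $\Theta$ be a Borel subset of a Euclidean space. We write $\pi$ for both the prior and its density. For sample size $n$ and parameter $\theta$, the summary statistic has a density $f_0(\cdot\mid\theta)$ on $\R^r$, with finite mean $\sm^{(n)}(\theta)$. The observed summary $s_o$ is generated at $\theta_o$. Independently of it, i.i.d.\ summaries $s_1(\theta),\ldots,s_m(\theta)$ are simulated at each $\theta$, where $m=m(n)\to\infty$. The simulations are jointly measurable in $\theta$ and the outcome. The errors are
\[
\xi_o=s_o-\sm^{(n)}(\theta_o),\qquad \xi_i(\theta)=s_i(\theta)-\sm^{(n)}(\theta),
\]
and their dependence on $n$ is suppressed. A statement holds \emph{with high probability} if it holds on events whose probabilities tend to one.

\subsection{Construction of the Posterior}
Put $h_i(\theta)=s_i(\theta)-s_o$ and
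\[
l_n(\theta)=\max\Big\{\prod_{i=1}^m w_i^{1/m}\;:\;w_i\ge0,\ \sum_{i=1}^m w_i=1,\ \sum_{i=1}^m w_ih_i(\theta)=0\Big\},
\]
with $l_n(\theta)=0$ if there are no such weights. This is an upper semicontinuous function of $(h_1,\ldots,h_m)$, and so is measurable. Given a measurable real valued estimate $\hat H_n(\theta)$ of the entropy of $f_0(\cdot\mid\theta)$, the ABCel posterior is
\begin{equation}\label{eq:post}
\hat\Pi_n(d\theta)=Z_n^{-1}\,l_n(\theta)e^{\hat H_n(\theta)}\pi(d\theta),\qquad Z_n=\int_\Theta l_n\,e^{\hat H_n}\,d\pi .
\end{equation}
It is \emph{defined} when $0<Z_n<\infty$.

\subsection{The Entropy Estimate}\label{sec:ent}
The form of $\hat H_n$ plays no part in our proof and enters only in Remark \ref{rem:fin}. CGP use the weighted nearest neighbour estimator of \citet{BSY},
\begin{equation}\label{eq:ent}
\hat H_n(\theta)=c_n+\frac rm\sum_{i=1}^m\sum_{j=1}^k\nu_j\log\rho_{j,i}(\theta).
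\end{equation}
Here $c_n$ is a constant, and $\rho_{j,i}(\theta)$ is the distance from $s_i(\theta)$ to its $j$th nearest neighbour among the other replicates. Let $J$ consist of the positive integers among $\lfloor k/r\rfloor,\lfloor 2k/r\rfloor,\ldots,k$. Then $\nu$ is the vector of least Euclidean norm which vanishes off $J$ and satisfies
\[
\sum_j\nu_j=1,\qquad \sum_j\nu_j\frac{\Gamma(j+2l/r)}{\Gamma(j)}=0\quad(1\le l\le\lfloor r/4\rfloor),
\]
where $k<m$ is chosen so that such a vector exists. If two replicates coincide we set $\hat H_n(\theta)=0$. Almost surely this affects only a $\pi$-null set of $\theta$.

\section{Justification for the Form of the Posterior}\label{sec:just}

The shape of \eqref{eq:post} comes from an information projection. Fix a joint density $f(\theta,s_1,s_o)$ and a value $s_o$ whose marginal density satisfies $0<f(s_o)<\infty$. Let
\[
g(\theta)=\int f_0(s_1\mid\theta)\log\frac{f(\theta,s_1,s_o)}{f_0(s_1\mid\theta)}\,ds_1,\qquad K=\int_\Theta e^{g(\theta)}d\theta .
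\]
Thus $g$ is the expectation of $\log f$ under $f_0(\cdot\mid\theta)$ plus the entropy of $f_0(\cdot\mid\theta)$, whenever that sum is meaningful. For almost every $\theta$ the marginal $f(\theta,s_o)$ is finite. Then $g(\theta)$ exists in $[-\infty,\infty)$, and $e^{g(\theta)}\le f(\theta,s_o)$ by Jensen's inequality. In particular $K<\infty$.

\begin{theorem}[CGP, Theorem 1]\label{thm:proj}
Suppose $K>0$, so that $f'=e^g/K$ is a density on $\Theta$. Among the densities $q(\theta)f_0(s_1\mid\theta)$, the Kullback--Leibler divergence $D_{KL}[\,qf_0\,\|\,f(\theta,s_1\mid s_o)]$ is minimised uniquely at $q=f'$.
\end{theorem}

The proof is a single identity, given in Appendix \ref{app:proj}. It is the usual computation of an optimal factor in variational inference \citep[Section 10.1.1]{Bishop}, and we claim no novelty for it. The next section does not depend on this result.

\section{Properties of the Posterior}\label{sec:prop}

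\subsection{Posterior Consistency}\label{sec:cons}
We measure the spread of the errors from outside and from inside by
\[
M_n=\max\Big\{\|\xi_o\|,\ \sup_{\theta}\max_{1\le i\le m}\|\xi_i(\theta)\|\Big\},\qquad
D_n(\theta)=\min_{u\in\{-1,1\}^r}\ \max_{1\le i\le m}\ \min_{1\le j\le r}u_j\xi_{ij}(\theta).
\]
If $M_n$ is not measurable, it is replaced by its least measurable majorant. The event $D_n(\theta)>R$ says that each of the $2^r$ corners $C_{u,R}=\{x:u_jx_j>R\text{ for all }j\}$ contains some $\xi_i(\theta)$.

From the assumptions of CGP we use the following.
\begin{itemize}
\item[(A1)] There are $b_n\to\infty$ and a function $\sm$ with $a_n:=\sup_\theta\|\sm^{(n)}(\theta)/b_n-\sm(\theta)\|\to0$. To each $\epsilon>0$ corresponds a $\delta>0$ such that $\|\sm(\theta)-\sm(\theta_o)\|\le\delta$ implies $\|\theta-\theta_o\|\le\epsilon$.
\item[(A2)] The errors have a common law $\mu$, whose support is $\R^r$.
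\item[(A3)] $M_n/b_n\to0$ in probability.
\end{itemize}
Uniformity in $\theta$ in (A3) has the sense in which CGP use it, namely to exclude all distant $\theta$ on one event. Their (A2) further requires the longest error in each orthant to diverge, and its wording can also be read as letting the law depend on $n$ and $\theta$. On that reading the theorem is false (Section \ref{sec:ex2}). For varying laws we offer the following replacement.
\begin{itemize}
\item[(A2$'$)] $\xi_o=O_p(1)$, and $\sup_\theta P\{D_n(\theta)\le R\}\to0$ for every $R>0$.
\end{itemize}
For $r=1$ its second half follows from the orthant condition of CGP. Finally, their argument uses two conditions which it does not list.
\begin{itemize}
\item[(B1)] For large $n$, the set $A_n=\{\theta:\|\sm^{(n)}(\theta)-\sm^{(n)}(\theta_o)\|\le1\}$ has positive prior mass.
\item[(B2)] With high probability, the integral $Z_n$ is finite.
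\end{itemize}
Indeed, CGP take the set $\{\theta:\|\sm(\theta)-\sm(\theta_o)\|\le1/b_n\}$ to have positive prior mass, and identify it with $A_n$ by dropping the remainder in (A1). They take (B2) for granted once the integrand is finite. We return to both conditions in Section \ref{sec:rem}.

\begin{lemma}\label{lem:sand}
Let $d_n(\theta)=\|s_o-\sm^{(n)}(\theta)\|$. For every outcome and every $\theta$,
\[
d_n(\theta)<D_n(\theta)\quad\Longrightarrow\quad l_n(\theta)>0\quad\Longrightarrow\quad d_n(\theta)\le M_n .
\]
\end{lemma}

The lemma needs none of the assumptions. They serve to make the inner tolerance large and the outer one small compared with $b_n$, which yields the main result.

\begin{theorem}[CGP, Theorem 4]\label{thm:main}
Assume (A1) and (A3).
\begin{itemize}
\item[(a)] If $\hat\Pi_n$ is defined with high probability, then it converges weakly, in probability, to the point mass $\delta_{\theta_o}$.
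\item[(b)] Under (B1), (B2) and either (A2) or (A2$'$), $\hat\Pi_n$ is defined with high probability, and hence converges to $\delta_{\theta_o}$.
\end{itemize}
\end{theorem}

The complete proofs of the lemma and the theorem are in Appendix \ref{app:main}.

\subsection{Behaviour of the Normalising Constant}\label{sec:rem}
The following remarks are not needed for Theorem \ref{thm:main}. They show that (B1) and (B2) usually hold automatically. Details are in Appendix \ref{app:rem}.

\begin{remark}\label{rem:prior}
Condition (B1) holds if $\theta_o$ is in the support of $\pi$ and each $\sm^{(n)}$ is continuous at $\theta_o$. In every model it holds for $\pi$-almost every $\theta_o$.
\end{remark}

\begin{remark}\label{rem:fin}
For the estimator \eqref{eq:ent}, (A3) implies (B2) when $r\le7$, which covers all the examples of CGP. It does so for any $r$ if $k$ exceeds a constant depending on $r$, and $\sup_{x,\theta}f_0(x\mid\theta)<\infty$ for each $n$.
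\end{remark}

\begin{remark}\label{rem:ae}
In every model, for $\pi$-almost every $\theta_o$ and all $n$,
\begin{equation}\label{eq:ae}
P\{Z_n=0\}\le P\{l_n(\theta_o)=0\}.
\end{equation}
For $r=1$ the right side equals $2/(m+1)$, however the error law varies. For any $r$, it tends to zero if the error law at $\theta_o$ converges weakly to a law with support $\R^r$, for instance a non-singular normal law.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Two examples show why existence requires more than the three assumptions listed by CGP. In both, $\Theta=[-1,1]$, the prior is uniform, $\theta_o=0$ and $m=b_n=n$. The index $i$ runs over $o,1,\ldots,m$, the $G_i$ are independent $N(0,1)$ variables, and $s_o=s_o(0)$. The summary may be regarded as the first $r$ coordinates of the data.

\subsection{A discontinuous mean}
Let $r=1$ and $s_i(\theta)=n\theta+\sqrt n\,\operatorname{sign}(\theta)+G_i$, where $\operatorname{sign}(0)=0$. The assumptions of CGP hold on either reading, with $\sm(\theta)=\theta$, $a_n=n^{-1/2}$ and $M_n=O_p(\sqrt{\log n})$. With high probability, $d_n(\theta)\ge\sqrt n-M_n>M_n$ for all $\theta\ne0$, and then $Z_n=0$ by Lemma \ref{lem:sand}. Thus (B1) cannot be omitted.

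\subsection{Errors near a cylinder}\label{sec:ex2}
Let $r=3$. Take $U_i$ uniform on the unit circle and $W_i$ standard normal in $\R^2$, all independent of each other and of the $G_i$. Put
\[
V_i=U_i+n^{-5}W_i,\qquad s_i(\theta)=(n\theta+G_i,\ \kappa_nV_i),
\]
where either $\kappa_n=1$ or $\kappa_n=\sqrt n$. Then (A1) holds with $\sm(\theta)=(\theta,0,0)$ and $a_n=0$. So do (B1) and (A3), since $M_n=O_p(\sqrt n)$. For each $n$ the errors are i.i.d., do not depend on $\theta$, and have a positive density. Each falls in a given orthant with $|G_i|>R$ with probability $P\{G_1>R\}/4$. So the orthant condition of CGP holds as well.

With probability at least $1-1/n$, each of $U_1,\ldots,U_m$ makes an angle greater than $n^{-2}$ with $U_o$. Hence, with high probability, for all $1\le i\le m$,
\[
U_o^T(V_i-V_o)\le\cos(n^{-2})-1+2n^{-5}\max_j\|W_j\|<0,
\]
because $1-\cos(n^{-2})\sim n^{-4}/2$ and $\max_j\|W_j\|=O_p(\sqrt{\log n})$. No convex combination of the $h_i(\theta)$ can then vanish, and $l_n$ is zero on the whole of $\Theta$.

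If $\kappa_n=1$, then $\xi_o=O_p(1)$. If $\kappa_n=\sqrt n$, the probability of each corner $C_{u,R}$ tends to $P\{G_1>R\}/4$, so $D_n\to\infty$ in probability. Thus neither half of (A2$'$) can be omitted.

\section{Discussion}

The consistency of ABCel is a property of its support. Neither the positive values of the empirical likelihood nor the accuracy of the entropy estimate enter the proof. Theorem \ref{thm:main} therefore holds for any non-negative integrable surrogate likelihood which satisfies the two implications of Lemma \ref{lem:sand}. For the same reason, the proof says nothing about the shape of the posterior within its support. The asymptotic normality suggested by the simulations of CGP would require a finer analysis.

\appendix

\section{Proof of the Result in Section \ref{sec:just}}\label{app:proj}

\noindent{\it Proof of Theorem \ref{thm:proj}.}
The integrand of a Kullback--Leibler divergence has an integrable negative part, so we may integrate over $s_1$ first. This gives
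\[
D_{KL}[\,qf_0\,\|\,f(\theta,s_1\mid s_o)]=\int q\,(\log q-g)\,d\theta+\log f(s_o)=D_{KL}[\,q\,\|\,f']+\log\frac{f(s_o)}{K}.
\]
The last divergence is non-negative, and is zero exactly when $q=f'$ almost everywhere.\hfill$\square$

\section{Proofs of Results in Section \ref{sec:cons}}\label{app:main}

\noindent{\it Proof of Lemma \ref{lem:sand}.}
Fix $\theta$ and put $y=s_o-\sm^{(n)}(\theta)$, so that $h_i=\xi_i-y$. If $l_n>0$, then $y$ is a convex combination of the $\xi_i$, and so $\|y\|\le M_n$.

Now let $c=D_n-\|y\|>0$. For $\lambda\in\R^r$, choose signs $u_j$ with $\lambda_j=u_j|\lambda_j|$. Some $i$ has $u_j\xi_{ij}\ge D_n$ for all $j$, and for this $i$ we get $\lambda^Th_i\ge c\sum_j|\lambda_j|$. Hence $\sum_ie^{\lambda^Th_i}$ tends to infinity with $\|\lambda\|$, and attains a minimum. At the minimum its gradient $\sum_ie^{\lambda^Th_i}h_i$ is zero. The positive weights $w_i\propto e^{\lambda^Th_i}$ are therefore feasible, and $l_n>0$.\hfill$\square$

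\bigskip
\noindent{\it Proof of Theorem \ref{thm:main}.}
(a) By the lemma and the triangle inequality, every $\theta$ with $l_n(\theta)>0$ satisfies
\[
\|\sm(\theta)-\sm(\theta_o)\|\le2a_n+\{d_n(\theta)+\|\xi_o\|\}/b_n\le2a_n+2M_n/b_n .
\]
The right side does not depend on $\theta$ and tends to zero in probability. By (A1), for each $\epsilon>0$, with high probability $\hat\Pi_n$ gives mass one to $\{\|\theta-\theta_o\|\le\epsilon\}$. Its Prokhorov distance from $\delta_{\theta_o}$ is then at most $\epsilon$.

(b) Assumption (A2) implies (A2$'$), since $\xi_o$ then has the fixed law $\mu$, and
\begin{equation}\label{eq:corner}
P\{D_n(\theta)\le R\}\le\sum_u\{1-\mu(C_{u,R})\}^m\longrightarrow0 .
\end{equation}
If $Z_n=0$, then $l_n=0$ $\pi$-almost everywhere, so $\pi(A_n)1_{\{Z_n=0\}}\le\int_{A_n}1_{\{l_n=0\}}\,d\pi$. For $\theta\in A_n$, the lemma shows that $l_n(\theta)=0$ forces $D_n(\theta)\le d_n(\theta)\le\|\xi_o\|+1$. Taking expectations and dividing by $\pi(A_n)>0$, we get
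\[
P\{Z_n=0\}\le\sup_{\theta\in A_n}P\{l_n(\theta)=0\}\le P\{\|\xi_o\|>R\}+\sup_\theta P\{D_n(\theta)\le R+1\}.
\]
Let $n\to\infty$ and then $R\to\infty$. Together with (B2), this gives $0<Z_n<\infty$ with high probability.\hfill$\square$

\section{Details of the Remarks in Section \ref{sec:rem}}\label{app:rem}

\noindent{\it Details of Remark \ref{rem:prior}.}
Under continuity, $A_n$ is a neighbourhood of $\theta_o$ in $\Theta$. In general, partition $\R^r$ into countably many Borel cells of diameter at most one. The set $A_n$ contains the preimage under $\sm^{(n)}$ of the cell containing $\sm^{(n)}(\theta_o)$. So (B1) can fail only if $\theta_o$ lies in a $\pi$-null preimage of some cell for some $n$. There are only countably many such preimages.

\bigskip
\noindent{\it Details of Remark \ref{rem:fin}.}
We have $l_n\le1$ and $\rho_{1,i}\le\cdots\le\rho_{k,i}\le2M_n$, and $M_n$ is finite with high probability. We may ignore ties.

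For $r\le7$ the partial sums $S_j=\nu_1+\cdots+\nu_j$ are non-negative. Indeed, for $r\le3$ the weights are equal on $J$. For $4\le r\le7$, put $\gamma_j=\Gamma(j+2/r)/\Gamma(j)$, a positive increasing sequence. The least norm solution has the form $\nu_j=\alpha-\beta\gamma_j$ on $J$. The constraints give $\alpha=\|\nu\|^2>0$, and then $\sum_j\nu_j\gamma_j=0$ forces $\beta>0$. So the $S_j$ first rise from zero and then fall to one. Summation by parts now gives
\[
\sum_{j\le k}\nu_j\log\rho_{j,i}=\log\rho_{k,i}-\sum_{j<k}S_j\log\frac{\rho_{j+1,i}}{\rho_{j,i}}\le\log(2M_n),
\]
so that $Z_n\le e^{c_n}(2M_n)^r$.

For general $r$, put $N=\sum_j\max(-\nu_j,0)$ and $p=\min J$. By \citet[Theorem 1]{BSY}, for all large $k$ the constraints of Section \ref{sec:ent} have solutions whose norms are bounded in $k$. Since $\nu$ has least norm and at most $r$ non-zero entries, $N$ is bounded in $k$. Hence $N<p$ for large $k$. The inequality of arithmetic and geometric means gives
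\[
e^{\hat H_n(\theta)}\le e^{c_n}(2M_n)^{r(1+N)}\,\frac1m\sum_{i=1}^m\rho_{p,i}(\theta)^{-rN}.
\]
The densities being bounded, a union bound over sets of $p$ neighbours gives $P\{\rho_{p,i}(\theta)\le t\}\le L_nt^{rp}$, with $L_n$ free of $\theta$. Hence $\sup_\theta E\rho_{p,i}(\theta)^{-rN}<\infty$. By Tonelli's theorem, the sum in the last display is almost surely $\pi$-integrable.

\bigskip
\noindent{\it Details of Remark \ref{rem:ae}.}
We average over the true value, in the manner of \citet{Doob}. Write $l_n(\theta;x)$ and $Z_n(x)$ when the observed summary is $x$, and $P_\theta$ when the true value is $\theta$. With $E$ denoting expectation over the simulations,
\[
\int P_\theta\{Z_n=0,\ l_n(\theta)>0\}\,\pi(d\theta)
=E\int_{\{x:Z_n(x)=0\}}\int 1_{\{l_n(\theta;x)>0\}}f_0(x\mid\theta)\,\pi(d\theta)\,dx=0,
\]
because the inner integrand vanishes $\pi$-almost everywhere. Discarding one null set for each $n$ gives \eqref{eq:ae}.

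For $r=1$, apart from ties, $l_n(\theta_o)=0$ exactly when $s_o$ is the largest or the smallest of $m+1$ i.i.d.\ variables. For any $r$, Lemma \ref{lem:sand} bounds the right side of \eqref{eq:ae} by $P\{\|\xi_o\|>R\}+P\{D_n(\theta_o)\le R\}$. Under the stated weak convergence, $\xi_o=O_p(1)$ and the probability of each open corner has a positive lower limit. The union bound in \eqref{eq:corner} then applies, and we let $n\to\infty$ and $R\to\infty$ in turn.

\end{document}
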